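# THRESHOLDS FOR THE LARGEST CORRELATION COEFFICIENT: THE EXACT ERROR OF THE INDEPENDENCE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Thresholds for the largest sample correlation among $p$ independent variables are usually computed as if the $p(p-1)/2$ correlations were independent. We determine the error of this approximation. For Gaussian data we prove a finite sample formula for the distribution of the maximum, with a single explicit correction term. Its remainder is small relative to that term, uniformly in the sample size $n$. This gives the exact asymptotic Kolmogorov error for every relation between $n$ and $p$. When $(\ln p)^3=o(n)$ the error is asymptotic to $1152e^{-3}(\ln p)^3/(np^3)$, whereas the Chen–Stein bound is of order $1/p$. We also derive the leading error terms for non-Gaussian data having a density and moments of all orders, with $p$ polynomial in $n$. For $p$ proportional to $n$, any skewness or excess kurtosis reverses the sign of the error.

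*AMS subject classifications:* Primary 60F05; secondary 62E17, 62H20.

## 1. Introduction

Correlation screening, tests of independence and the analysis of random designs in compressed sensing all involve the largest off-diagonal entry $L_n$, in absolute value, of a $p\times p$ sample correlation matrix. To set a threshold with a prescribed false alarm rate $\alpha$, one needs the distribution of $L_n$ when the $p$ variables are independent. Approximations to this distribution have two sources of error. One is the tail probability of a single correlation coefficient. The other is the dependence between different coefficients.

On the theoretical side, Jiang [8] proved a Gumbel limit for $L_n$. Liu, Lin and Shao [10] replaced this slowly attained limit by an approximation with error $O((\ln n)^{5/2}/\sqrt n)$. Limit laws in ultra-high dimension were obtained by Cai and Jiang [5] for spherical data and by Shao and Zhou [18] for general entries. Birnbaum and Nadler [3] derived corrected thresholds from a finer analysis of the marginal tail. Their Theorem 2.2 concerns Gaussian data with $p/n\to c$. Following Moran [11], it handles the dependence by two Bonferroni inequalities. This leaves an additive remainder of order $\alpha^2$, which does not vanish as $n,p\to\infty$.

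For Gaussian data the first source of error can be removed altogether, since the marginal tail is an incomplete beta function. For the second, the best bound we know of comes from the Chen–Stein method [1] combined with the pairwise independence of the coefficients, as in [5]. At a fixed level it is $O(1/p)$. Recently Jirak and Peer [9] obtained expansions with a sharp dependence term for maxima of weakly dependent sums. Their term is produced by correlations between pairs of statistics, which are zero in our problem.

In this paper we find the size and the sign of the dependence error. For Gaussian data it is governed by triples of variables whose three correlations all exceed the threshold. In the regime $p/n\to c$ of [3], it is of exact order $(\ln n)^3/n^4$, and a corrected threshold has false alarm rate $\alpha+O((\ln n)^3/n^5)$. The underlying formula needs no relation between $n$ and $p$. For non-Gaussian data there is a second contribution, from two coefficients that share a variable. The rate at which these become independent was left open in [3, Section 4]. We show that it is $n^{-3}$, up to an explicit logarithmic factor, whenever the skewness or the excess kurtosis is nonzero.

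Our approach borrows from statistical mechanics. The event $\{L_n\le t\}$ is a hard-core constraint on $p$ random directions, and we use the tree identity of Penrose [13] and the polymer representation of the canonical partition function [6, 16]. For fixed $n$, our Gaussian correction corresponds to the classical third virial coefficient. Its sign agrees with the low density birthday inequality of Perkins [14] for hard spheres on a torus. Triangles are also known to give the leading difference between dense spherical random graphs and graphs with independent edges [4, 7]. The new step is a bound on the whole remainder of the expansion *relative to the triangle term*, with a constant independent of $n$. The usual tree bounds do not give this, because at a fixed level the triangle term tends to zero as $n\to\infty$ and those bounds do not.

Section 2 states the results. Section 3 contains a comparison formula, which is applied to Gaussian and non-Gaussian data in Section 4. The technical lemmas are proved in the appendix.

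## 2. Problem Setup and Main Results

Let $n\ge2$ and $p\ge3$. Consider an $(n+1)\times p$ matrix whose entries are i.i.d. copies of a variable $X$ with a density, zero mean and unit variance. Write $\mu_j=\mathbb EX^j$. Let $u_i$ be the $i$-th column, centered and scaled to unit length. The sample correlations are $R_{ij}=\langle u_i,u_j\rangle$, and
$$L_n=\max_{i<j}|R_{ij}|.$$
For $0<t<1$ put
$$A=A(t)=\Pr[|R_{12}|>t],\qquad A_2=\Pr[|R_{12}|>t,\ |R_{13}|>t],$$
$$\tau=\tau(t)=\Pr[|R_{12}|>t,\ |R_{13}|>t,\ |R_{23}|>t]-A^3,$$
and let
$$s=\binom p2,\qquad \lambda=sA,\qquad x=\sqrt n\,t .$$
If the coefficients were independent, $\Pr[L_n\le t]$ would equal $(1-A)^s$. The corresponding Šidák threshold [19] is the solution $t_\alpha$ of $(1-A)^s=1-\alpha$.

### 2.1. Gaussian Observations

For $X\sim N(0,1)$, the $u_i$ are independent and uniform on the unit sphere of an $n$-dimensional space. Hence
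$$A(t)=2c_n\int_t^1(1-r^2)^{(n-3)/2}\,dr,\qquad c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}. \tag{1}$$
We shall see that $\tau$ is also a one-dimensional integral:
$$\tau(t)=\frac1\pi\int_0^1\left[\Big(1-\frac{2t^2}{1+r}\Big)_+^{\frac n2-1}-\Big(1-\frac{2t^2}{1-r}\Big)_+^{\frac n2-1}\right]\frac{A(r\vee t)-A(r)A(t)}{\sqrt{1-r^2}}\,dr, \tag{2}$$
where $y_+^0$ means $\mathbf 1\{y>0\}$. Our main result is the following.

**Theorem 2.1.** *Let $X\sim N(0,1)$. There is an absolute constant $C_0$ such that, for all $n\ge2$, $p\ge3$ and $t\in(0,1)$ with $pA\le1/10$,*
$$\Pr[L_n\le t]=(1-A)^s\exp\left\{-\binom p3\tau\,(1+\vartheta)\right\},\qquad|\vartheta|\le C_0\,pA. \tag{3}$$
*The quantity $\tau$ is strictly positive and is given by (2).*

At a threshold of level $\alpha\le1/2$ we have $pA=O(\alpha/p)$. The condition of the theorem therefore covers the levels used in testing, and it extends into the left tail down to probabilities exponentially small in $p$.

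To describe the size of the correction, set
$$h(t)=\frac{n-1}2\ln\frac{1+2t}{(1-t)(1+t)^3},\qquad\Lambda(t)=(1+2t)^{3/2}(\cosh h(t)-1).$$
Let $\gamma_n$ be the probability that two independent uniform points of the unit ball in $\mathbb R^{n-1}$ are within distance one.

**Theorem 2.2.** *Let $X\sim N(0,1)$. Define $t_*$ by $sA(t_*)=1$, and put*
$$\delta=\binom p3\tau(t_*),\qquad\nu=\frac{3(1+t_*)}{1+2t_*}.$$
*As $p\to\infty$, uniformly in $n\ge2$,*
$$\sup_t\Big|\Pr[L_n\le t]-(1-A)^s+\delta\lambda^\nu e^{-\lambda}\Big|=o(\delta). \tag{4}$$
*In particular,*
$$\Delta:=\sup_t\big|\Pr[L_n\le t]-(1-A)^s\big|\sim(\nu/e)^\nu\delta .$$
*If $n\to\infty$ then $\delta\sim4\Lambda(t_*)/(3p^3)$. If $n$ is fixed then $\delta\sim2\gamma_n/(3p)$.*

Solving for $t_*$ with the tail estimate (10) below gives the following rates. In the third row, $t_\beta=\sqrt{1-e^{-4\beta}}$.

| Regime | Kolmogorov error $\Delta$ |
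|---|---|
| $(\ln p)^3=o(n)$ | $\sim1152e^{-3}(\ln p)^3/(np^3)$ |
| $n=O((\ln p)^3)$ and $\ln p=o(n)$ | $p^{-3+o(1)}$ |
| $(\ln p)/n\to\beta\in(0,\infty)$ | $p^{-\kappa+o(1)}$, where $\kappa=1+\frac1{2\beta}\ln\frac{(1+t_\beta)^2}{1+2t_\beta}$ |
| $(\ln p)/n\to\infty$ | $p^{-1+o(1)}$ |
| $n$ fixed | $\sim8\gamma_n/(3e^2p)$ |

Thus the Chen–Stein exponent is correct only when $p$ is super-exponential in $n$. For thresholds we obtain the following.

**Proposition 2.1.** *Let $X\sim N(0,1)$, $0<\alpha\le1/2$ and $p\ge\max(3,1+40\alpha)$. Then*
$$\Pr[L_n>t_\alpha]=\alpha+(1-\alpha)\binom p3\tau(t_\alpha)\big(1+O(\alpha/p)\big).$$
*The equation $(1-A)^s\exp\{-\binom p3\tau\}=1-\alpha$ has a solution $t'_\alpha\in(t_\alpha,1)$, and*
$$\Pr[L_n>t'_\alpha]=\alpha+O\big(\alpha p^2\tau(t'_\alpha)\big).$$
*The implied constants are absolute. If $p\to\infty$ and $(\ln p)^3=o(n)$, the last error is $O((\ln p)^3/(np^4))$.*

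*Remark 1.* The Poisson formula $e^{-\lambda}$ differs from $(1-A)^s$ by $(4e^{-2}+o(1))p^{-2}$ in the supremum norm. By Theorem 2.2, this is also its exact error as an approximation to the law of $L_n$ whenever $\ln p=o(n)$.

*Remark 2.* The case $n=2$ provides a check. There the $u_i$ lie on a circle, and $\Pr[L_n\le t]=(1-pA/2)_+^{p-1}$. For small $pA$, the logarithm of its ratio to $(1-A)^s$ is $-\frac34\binom p3A^2(1+O(pA))$. Formula (2) gives $\tau=\frac34A^2-A^3$, in agreement with (3).

*Remark 3.* The other statistic studied in [3] is the largest sample variance $Y_{np}$. For Gaussian data it is independent of the $u_i$. Multiplying (3) by $\Pr[\chi_n^2\le ny]^p$ therefore gives $\Pr[L_n\le t,\ Y_{np}\le y]$ with the same accuracy.

### 2.2. Non-Gaussian Observations

In general $A_2\ne A^2$, and this produces a correction of the opposite sign. For $j=3,4$ let
$$\psi_j=X^j-\mu_j-j\mu_{j-1}X-\tfrac j2\mu_j(X^2-1),\qquad v_j=\mathbb E\psi_j^2>0.$$
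The numbers $v_3$ and $v_4$ are the asymptotic variances of the sample skewness and kurtosis.

**Theorem 2.3.** *Suppose that $X$ has finite moments of all orders and that its density is positive on some interval. Let $n\to\infty$ with $n^{1/K}\le p\le n^K$ for a fixed $K$. Put*
$$a=\begin{cases}\dfrac{512}{81}\,\mu_3^6v_3\,\dfrac{(\ln p)^6}{pn^3},&\mu_3\ne0,\\[2ex]\dfrac89\,(\mu_4-3)^2v_4\,\dfrac{(\ln p)^4}{pn^3},&\mu_3=0,\end{cases}\qquad\quad b=\frac{128}3\,\frac{(\ln p)^3}{np^3}.$$
*Then*
$$\sup_t\Big|\Pr[L_n\le t]-(1-A)^s-(a\lambda^2-b\lambda^3)e^{-\lambda}\Big|=o\Big(a+b+\frac1{pn^3}\Big). \tag{5}$$

For $p\asymp n$ and fixed $\alpha$, the false alarm rate of $t_\alpha$ is thus eventually below $\alpha$ if $(\mu_3,\mu_4)\ne(0,3)$, and above $\alpha$ otherwise. For skewed data the sign changes at $p\asymp n/(\ln n)^{3/2}$. When $\mu_3=0$ and $\mu_4\ne3$ it changes at $p\asymp n/(\ln n)^{1/2}$.

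By (16) below, $A$ may be replaced in (5) by its Edgeworth expansion of a sufficiently high fixed order, truncated to $[0,1]$. The approximation then involves only finitely many moments of $X$. Our moment assumption is stronger than the eight moments of [3, Proposition 2.2], which is stated without an error bound. We have not tried to minimize it.

## 3. Comparison with Independent Exceedances

Let $G$ be a random graph on $[p]=\{1,\dots,p\}$ in which the presence of the edge $ij$ is a fixed symmetric function of $(u_i,u_j)$. The main example is the exceedance graph $\{ij:|R_{ij}|>t\}$, which is empty exactly when $L_n\le t$. We identify graphs with their edge sets and write $A_H=\Pr[H\subset G]$. Define $F_1=1$ and
$$F_k=\sum_{H\text{ connected on }[k]}(-1)^{|H|}A_H .$$
Apply inclusion–exclusion and group the graphs by their connected components. Disjoint vertex sets are independent, so
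$$\Pr[G=\emptyset]=\Xi_p(F),\qquad\Xi_m(F)=\sum_\pi\prod_{B\in\pi}F_{|B|}, \tag{6}$$
where $\pi$ runs over the partitions of $[m]$ and $\Xi_0=1$.

We use the Penrose identity [13] in its minimal spanning tree form; see [17]. Order the edges of the complete graph on $[k]$. For a spanning tree $U$, let $U^*$ consist of the edges outside $U$ that come after every edge of the $U$-path joining their endpoints. A connected graph $H$ has minimal spanning tree $U$ exactly when $U\subset H\subset U\cup U^*$. Summing over these intervals gives
$$F_k=(-1)^{k-1}\sum_U\Pr[U\subset G,\ U^*\cap G=\emptyset], \tag{7}$$
a sum with $k^{k-2}$ terms.

Let $\Pr_0$ denote the model in which the $R_{ij}$ are independent and have their true marginal law. Let $F_k^0$ be the coefficients of its exceedance graph. Both (6) and (7) hold in this model, and $\Xi_p(F^0)=(1-A)^s$.

**Lemma 3.1.** *Suppose that $|F_k|,|F_k^0|\le k^{k-2}\rho^{k-1}$ for $2\le k\le p$, where $p\rho\le1/10$. Then $\Xi_p(F)>0$ and*
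$$\ln\frac{\Xi_p(F)}{\Xi_p(F^0)}=\sum_{k=2}^p\binom pk(F_k-F_k^0)\,w_k,\qquad(1+2p\rho)^{-k}\le w_k\le(1-2p\rho)^{-k}. \tag{8}$$

The proof is in Appendix A.1. It remains to estimate the differences $F_k-F_k^0$.

## 4. Largest Correlation Coefficient

From now on $G$ is the exceedance graph.

### 4.1. Gaussian Case

In this subsection $c$, $C$ and all implied constants are absolute. Substituting $1-r^2=(1-t^2)v$ in (1) gives
$$A(t)=c_n(1-t^2)^{(n-1)/2}\int_0^1\frac{v^{(n-3)/2}\,dv}{\sqrt{1-(1-t^2)v}}.$$
The integral decreases in $t$. Hence, for $r\ge t\ge0$,
$$\frac{A(r)}{A(t)}\le\Big(\frac{1-r^2}{1-t^2}\Big)^{(n-1)/2}\le e^{-(n-1)(r^2-t^2)/2}. \tag{9}$$
The expression under the square root lies between $t^2$ and $t^2+1-v$, and $c_n=\sqrt{n/(2\pi)}\,(1+O(1/n))$. Thus, as $x\to\infty$,
$$A=\sqrt{\frac2\pi}\,\frac{(1-t^2)^{(n-1)/2}}x\,(1+O(x^{-2})),\qquad-\frac{A'}A=\frac{nt}{1-t^2}\,(1+O(x^{-2})). \tag{10}$$

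The next three lemmas are proved in Appendices A.2–A.4.

**Lemma 4.1.** *Formula (2) holds and $\tau>0$. If $H$ is a forest then $A_H=A^{|H|}$. If $H$ is connected, with $k$ vertices and $k$ edges, then $0\le A_H-A^k\le A^{k-3}\tau$.*

**Lemma 4.2.**

*(i) If $n$ is fixed and $t\to1$, then $\tau\sim\gamma_nA^2$.*

*(ii) Along any sequence $(n,t)$ with $x\to\infty$, we have $\tau\sim A^3\Lambda(t)$.*

*(iii) If $A\le1/30$, then $x^2\ge1/2$ and $\tau\ge c\,nt^4A^3$.*

**Lemma 4.3.** *Let $k\ge3$ and $n\ge k^6$. Let $f$ and $f_0$ be the densities of $(R_{ij})_{i<j\le k}$ under $\Pr$ and $\Pr_0$. Where $M:=\max|r_{ij}|\le1/(2k)$,*
$$\ln\frac f{f_0}=\Theta+O\big(k^4(n^{-1}+nM^4)\big),\qquad\Theta=(n-k-1)\sum_{i<j<l}r_{ij}r_{il}r_{jl}.$$

We now come to the key estimate. A lower bound on probabilities follows from $e^y\ge1+y$ and sign symmetry. Lemma 4.1 then turns it into a two-sided bound.

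**Lemma 4.4.** *Let $A\le1/30$, and let $H$ be a connected graph on $[k]$ with $k$ edges. Let $\mathcal E\subset\{H\subset G\}$ be an event determined by the restriction of $G$ to $[k]$. Then*
$$|\Pr[\mathcal E]-\Pr\nolimits_0[\mathcal E]|\le Ck^6A^{k-3}\tau .$$

*Proof.* We first show that
$$\Pr[\mathcal E]\ge\Pr\nolimits_0[\mathcal E]-Ck^6nt^4A^k. \tag{11}$$
Since $\Pr_0[\mathcal E]\le A^k$, we may assume that $k^6nt^4<1/4$. By Lemma 4.2(iii), $nt^4\ge1/(4n)$. Hence $n>k^6$ and Lemma 4.3 applies.

Integrate the inequality $f\ge f_0\,(1+\ln(f/f_0))$ over $\mathcal E\cap\{M\le1/(2k)\}$. This set and $f_0$ are invariant under a sign change of any single $r_{ij}$, so $\Theta$ integrates to zero. Using also $\mathbf 1\{M>1/(2k)\}\le16k^4M^4$, we obtain
$$\Pr[\mathcal E]\ge\Pr\nolimits_0[\mathcal E]-Ck^4A^k\,\mathbb E_0\big[n^{-1}+nM^4\mid H\subset G\big].$$
Now $\mathbb ER_{12}^4\le3/n^2\le12t^4$, and (9) with $x^2\ge1/2$ gives $\mathbb E[R_{12}^4\mid|R_{12}|>t]\le Ct^4$. By independence under $\Pr_0$,
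$$\mathbb E_0[M^4\mid H\subset G]\le Ck^2t^4 .$$
Since $n^{-1}\le4nt^4$, this proves (11).

Next apply (11) to $\{H\subset G\}\setminus\mathcal E$ and subtract from $A_H$. This yields
$$\Pr[\mathcal E]\le\Pr\nolimits_0[\mathcal E]+(A_H-A^k)+Ck^6nt^4A^k.$$
Lemmas 4.1 and 4.2(iii) complete the proof. □

*Proof of Theorem 2.1.* Here $A\le1/30$. By (7) and Lemma 4.1, we may apply Lemma 3.1 with $\rho=A$. From the definition, $F_2=F_2^0$ and $F_3-F_3^0=-\tau$.

For $k\ge4$, write each term of (7), under either law, as
$$A^{k-1}-\sum_{e\in U^*}\Pr[\,U\subset G,\ e\text{ is the first edge of }U^*\text{ in }G\,].$$
Lemma 4.4 applies to each of these events, with $H=U\cup\{e\}$. Hence
$$|F_k-F_k^0|\le Ck^{k+6}A^{k-3}\tau .$$
We have $\binom pkk^k\le(ep)^k$ and $w_k\le(5/4)^k$. The terms with $k\ge4$ in (8) therefore sum in absolute value to at most
$$Cp^3\tau\sum_{k\ge4}k^6(5e/4)^k(pA)^{k-3}\le C'\binom p3\tau\cdot pA,$$
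because $(5e/4)\,pA<0.34$. Finally, $w_3=1+O(pA)$. □

*Proof of Theorem 2.2.* It suffices to treat sequences along which $n$ is fixed or $n\to\infty$. Fix $c_1\in(0,1/10]$ with $C_0c_1\le1/2$.

*The range $pA\le c_1$.* We claim that, for large $p$,
$$\binom p3\tau\le2\delta(\lambda+\lambda^4)\quad\text{throughout this range,}\qquad\binom p3\tau=\delta(\lambda^\nu+o(1)), \tag{12}$$
the second relation holding uniformly for $\lambda$ in compact subsets of $(0,\infty)$. For fixed $n$ this follows from Lemma 4.2(i), since $t_*\to1$ and $\nu\to2$.

If $n\to\infty$, then $A\to0$ forces $x\to\infty$, so Lemma 4.2(ii) holds uniformly in the range. Direct calculation gives
$$h=-\frac{n-1}2\ln\Big(1-\frac{t^3(2+t)}{1+2t}\Big)\ge\frac{(n-1)t^3}2,\qquad h'=\frac{3(n-1)t^2}{(1-t^2)(1+2t)}. \tag{13}$$
Since $1\le\coth(h/2)\le1+2/h$,
$$(\ln\Lambda)'=\frac3{1+2t}+h'\coth\frac h2=h'+O\Big(\frac1{t(1-t^2)}\Big).$$
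Together with (10), this gives
$$\frac{d\ln(A^3\Lambda)}{d\ln A}=\frac{3(1+t)}{1+2t}+O(x^{-2}),$$
which eventually lies in $[1,4]$. By (10), $t-t_*\to0$ when $\lambda$ stays in a compact subset of $(0,\infty)$. Integration proves (12).

By Theorem 2.1 and (12),
$$0\le(1-A)^s-\Pr[L_n\le t]\le3\delta(\lambda+\lambda^4)e^{-\lambda}.$$
Also $\delta\le\binom p3s^{-2}\to0$, so on compact sets of $\lambda$ the difference equals $\delta(\lambda^\nu e^{-\lambda}+o(1))$. These two facts prove (4) in this range.

*The range $pA>c_1$.* Here $\lambda>c_1(p-1)/2$, so $\lambda^\nu e^{-\lambda}\to0$. By Lemma 4.2(iii), $\delta\ge c/(np^3)$.

Suppose that $n<p^7$. By monotonicity in $t$ and Theorem 2.1 at $pA=c_1$, both $\Pr[L_n\le t]$ and $(1-A)^s$ are at most $e^{-c_1(p-1)/2}=o(\delta)$.

Suppose that $n\ge p^7$. By (9), $t^2=O((\ln p)/n)$. On $\{M\le t\}$, Lemma 4.3 with $k=p$ gives $\Theta=O(p^3(\ln p)^{3/2}/\sqrt n)=o(1)$ and
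$$f/f_0=1+\Theta+O(p^7/n).$$
Again $\Theta$ integrates to zero. Hence $|\Pr[L_n\le t]-(1-A)^s|\le Cp^7n^{-1}e^{-\lambda}=o(\delta)$.

This proves (4). The maximum of $\lambda^\nu e^{-\lambda}$ is $(\nu/e)^\nu$, and the formulas for $\delta$ follow from Lemma 4.2(i) and (ii). □

*Proof of Proposition 2.1.* For $t\ge t_\alpha$ we have $\lambda\le-\ln(1-\alpha)\le2\alpha$. Thus $pA\le4\alpha/(p-1)\le1/10$ and $\binom p3\tau\le\binom p3A^2=O(\alpha^2/p)$. The continuous function $(1-A)^s\exp\{-\binom p3\tau\}$ is below $1-\alpha$ at $t_\alpha$ and tends to $1$ as $t\to1$, so $t'_\alpha$ exists. Both displayed formulas now follow from (3). The last assertion follows from (12) and the first row of the table. □

### 4.2. Non-Gaussian Case

Constants may now depend on the law of $X$, on $K$ and on any fixed graph under consideration. We write $\tilde O$ for a bound that holds up to a fixed power of $\ln n$, and $\Phi$, $\varphi$ for the standard normal distribution function and density. The following lemma is proved in Appendix A.5.

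**Lemma 4.5.** *Let $X$ be as in Theorem 2.3, and let $x\to\infty$ with $x=O(\sqrt{\ln n})$. Then $A\sim2(1-\Phi(x))$. For every fixed graph $H$,*
$$A_H=A^{|H|}\big(1+\tilde O(n^{-1})\big),$$
*and the relative error is $\tilde O(n^{-3})$ if $H$ is a forest. Moreover,*
$$\frac\tau{A^3}\sim\frac{x^6}{2n},\qquad\frac{A_2-A^2}{A^2}=\frac{V(x)(1+o(1))+o(1)}{n^3}, \tag{14}$$
*where $V(x)=\mu_3^6v_3x^{12}/36^2$ if $\mu_3\ne0$, and $V(x)=(\mu_4-3)^2v_4x^8/24^2$ if $\mu_3=0$.*

*Proof of Theorem 2.3.* Put $\omega=a+b+1/(pn^3)$. First suppose that
$$1/(pn^4)\le\lambda\le(\ln n)^2 .$$
Then $A\to0$, so $x\to\infty$. Applying the first assertion of Lemma 4.5 at a large multiple of $\sqrt{\ln n}$ shows, by monotonicity, that $x=O(\sqrt{\ln n})$. The lemma therefore holds uniformly in this range.

Let $\rho=p^{-3/2}$ and $d(u)=\Pr[|\langle u,u_2\rangle|>t]$. Call a vertex $i$ bad if $d(u_i)>\rho$. The moment $\mathbb E\,d(u_1)^j$ equals $A_H$ for a star with $j$ edges. Hence, for every fixed $j$,
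$$\Pr[d(u_1)>\rho]=O\big((A/\rho)^j\big)=\tilde O(p^{-j/2}).$$
Let $G'$ be obtained from $G$ by deleting all edges at bad vertices. Then $\Pr[G'\ne G]$ is smaller than any power of $1/n$.

Integrating out one leaf at a time shows that a given tree on $k$ vertices lies in $G'$ with probability at most $\rho^{k-1}$. By (7), Lemma 3.1 applies to the coefficients $F'_k$ of $G'$. The terms of (8) with $k>k_0$ sum to
$$O\Big(p\sum_{k>k_0}(4p^{-1/2})^{k-1}\Big),$$
which is $o(\omega)$ for a large fixed $k_0$. For $k\le k_0$ we may replace $F'_k$ by $F_k$ at a cost of $o(\omega)$.

The term $k=2$ then vanishes. For $4\le k\le k_0$, separate the trees from the other connected graphs. Lemma 4.5 gives
$$\binom pk|F_k-F_k^0|=\tilde O\Big(\frac{p^kA^{k-1}}{n^3}+\frac{p^kA^k}n\Big)=\tilde O\Big(\frac1{p^2n^3}+\frac1{p^4n}\Big)=o(\omega).$$
Only $k=3$ remains, and so
$$\ln\frac{\Pr[G'=\emptyset]}{(1-A)^s}=\binom p3\big[3(A_2-A^2)-\tau\big]\big(1+O(p^{-1/2})\big)+o(\omega). \tag{15}$$

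We have $3\binom p3A^2\sim2\lambda^2/p$ and $\binom p3A^3\sim4\lambda^3/(3p^3)$. By (14), the right side of (15) is $O(\omega(\lambda^2+\lambda^3))+o(\omega)$, and in particular it tends to zero uniformly. On compact sets of $\lambda$ in $(0,\infty)$ we have $x^2\sim4\ln p$, and it equals $a\lambda^2-b\lambda^3+o(\omega)$. Exponentiating and using $(1-A)^s\le e^{-\lambda}$ proves (5) in the stated range.

If $\lambda<1/(pn^4)$, both $\Pr[L_n\le t]$ and $(1-A)^s$ lie in $[1-\lambda,1]$. If $\lambda>(\ln n)^2$, both are $o(\omega)$, by monotonicity and the result at $\lambda=(\ln n)^2$. This value is attained, since $u_2$ has a density on its sphere and so $A$ is continuous. In both cases the correction term in (5) is also $o(\omega)$. □

## APPENDIX A: PROOFS

### A.1. Proof of Lemma 3.1

We use the standard ratio induction for polymer partition functions; compare [6]. For $0\le\theta\le1$, the sequence $F^\theta=F^0+\theta(F-F^0)$ satisfies the same bounds as $F$. Write $\Xi_m=\Xi_m(F^\theta)$ and $\eta=2p\rho$. Singling out the block that contains $m$ gives
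$$\Xi_m=\Xi_{m-1}+\sum_{k=2}^m\binom{m-1}{k-1}F_k^\theta\,\Xi_{m-k}.$$
We claim that $|\Xi_m/\Xi_{m-1}-1|\le\eta$ for $1\le m\le p$. This is clear for $m=1$. Suppose it holds for all smaller indices. Since $k^{k-2}/(k-1)!\le e^{k-2}$ for $k\ge2$,
$$\Big|\frac{\Xi_m}{\Xi_{m-1}}-1\Big|\le\sum_{k\ge2}e^{k-2}\Big(\frac{p\rho}{1-\eta}\Big)^{k-1}=\frac{p\rho}{1-(2+e)p\rho}\le\eta .$$
In particular $\Xi_p>0$. Now integrate
$$\frac d{d\theta}\ln\Xi_p=\sum_{k=2}^p\binom pk(F_k-F_k^0)\frac{\Xi_{p-k}}{\Xi_p}$$
over $[0,1]$. □

### A.2. Probabilities of Cycles

We prove Lemma 4.1. By rotation invariance, integrating out a vertex of degree one multiplies a probability by $A$. This settles forests and reduces the last assertion to the case of a cycle.

For unit vectors $\mathbf v,\mathbf w$ with $|\langle\mathbf v,\mathbf w\rangle|=r$, and a uniform unit vector $u$, let
$$J_{t,t'}(r)=\Pr[|\langle u,\mathbf v\rangle|>t,\ |\langle u,\mathbf w\rangle|>t'].$$
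Project $u$ on a plane containing $\mathbf v$ and $\mathbf w$. The length $Y$ of the projection satisfies $\Pr[Y^2>y]=(1-y)_+^{n/2-1}$. Its direction is independent of $Y$ and uniform on the circle $\mathbb R/\pi\mathbb Z$. Given $Y$, the two events are arcs whose lengths do not depend on $r$ and whose centers are at distance $\theta=\arccos r\in[0,\pi/2]$. Their overlap is nonincreasing in $\theta$. Hence $J_{t,t'}$ is nondecreasing in $r$.

Start from a fixed $\mathbf v_0$, and choose $\mathbf v_{j+1}$ uniformly from the unit vectors $\mathbf v$ with $|\langle\mathbf v,\mathbf v_j\rangle|>t$. Then $\xi_j=|\langle\mathbf v_j,\mathbf v_0\rangle|$ is a Markov chain with
$$\Pr[\xi_{j+1}>t'\mid\xi_j=r]=J_{t,t'}(r)/A .$$
This chain is stochastically monotone and starts at its largest state. The law of $\xi_j$ therefore decreases stochastically in $j$, and it dominates the invariant law, that of $|R_{12}|$. For a cycle $H$ of length $k$ we have $A_H=A^{k-1}\Pr[\xi_{k-1}>t]$. Thus
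$$A^k\le A_H\le A^{k-1}\Pr[\xi_2>t]=A^{k-3}(A^3+\tau).$$

To prove (2), take $t'=t$ and write $J=J_{t,t}$. Both arcs have length $\ell=2\arccos(t/Y)$, with $\ell=0$ if $Y\le t$. Their overlap is $(\ell-\theta)_++(\ell-\pi+\theta)_+$. The conditions $\ell>\theta$ and $\ell>\pi-\theta$ are equivalent to $Y^2>2t^2/(1+r)$ and $Y^2>2t^2/(1-r)$, respectively. Hence $J$ is absolutely continuous, with
$$J'(r)=\frac{g_+(r)-g_-(r)}{\pi\sqrt{1-r^2}},\qquad g_\pm(r)=\Big(1-\frac{2t^2}{1\pm r}\Big)_+^{m},\qquad m=\frac n2-1.$$
Since $\mathbb EJ(|R_{12}|)=A^2$,
$$\tau=\operatorname{Cov}\big(\mathbf 1\{|R_{12}|>t\},J(|R_{12}|)\big)=\int_0^1J'(r)W(r)\,dr,\qquad W(r)=A(r\vee t)-A(r)A(t).$$
This is (2). The integrand is nonnegative, and it is positive for $r$ near $1$. □

### A.3. Size of the Triangle Term

We prove Lemma 4.2, keeping the notation of A.2.

For (i), condition on $u_1$ and on $|R_{12}|,|R_{13}|>t$. Up to sign, $u_2$ and $u_3$ are then independent and uniform on a cap of angular radius $\arccos t$. Rescaled by this radius, they converge in law to uniform points of the unit ball in $\mathbb R^{n-1}$. Hence $(\tau+A^3)/A^2\to\gamma_n$.

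Now let $n\to\infty$ with $x^2\ge1/2$, and put $\eta=nt^3$. Passing to subsequences, we may assume that $t$, $x$ and $\eta$ have limits, possibly infinite.

*Case 1: $\eta\to\eta_0<\infty$.* Then $nt^4\to0$. Substitute $r=ty$ in (2). For fixed $y>0$ we have $\sqrt{g_+g_-}\sim e^{-x^2}$ and $\ln(g_+/g_-)\sim2\eta y$. Therefore
$$\frac{g_+-g_-}{2\eta e^{-x^2}}\longrightarrow\frac{\sinh(\eta_0y)}{\eta_0},$$
where the limit is read as $y$ if $\eta_0=0$. The mean value theorem and (9) give
$$g_+-g_-\le\frac{4mt^2r}{1-r^2}\,e^{-2(m-1)t^2(1-r)}\le\frac{C\eta y\,e^{-x^2+\eta y}}{1-r^2},\qquad\frac{W(r)}{A\,(1-r^2)^{3/2}}\le Ce^{-cy^2}.$$
By dominated convergence,
$$\tau\sim\frac2\pi\,t\eta\,e^{-x^2}A\int_0^\infty\frac{\sinh(\eta_0y)}{\eta_0}\,W_\infty(y)\,dy,\qquad W_\infty(y)=\lim\frac{W(ty)}A.$$

If $x$ has a finite limit, then $W_\infty>0$ by the normal limit of $\sqrt nR_{12}$, and so $\tau\asymp nt^4$.

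If $x\to\infty$, then $W_\infty=\mathbf 1_{(0,1)}$ almost everywhere. Moreover $A^2\sim2e^{-x^2}/(\pi x^2)$ by (10). It follows that $\tau\sim A^3(\cosh\eta-1)$. Since $t\to0$ and $h\sim\eta$, this is (ii).

*Case 2: $\eta\to\infty$.* Put $\sigma=(1-t^2)/(2mt)$ and $\zeta=t/(1+2t)\le1/3$. Then $\sigma/\zeta=o(t(1-t))$, and
$$\frac{g_+(r)}{g_+(t)}=\Big(1+\frac{\zeta(r-t)}{m\sigma}\cdot\frac{1+t}{1+r}\Big)_+^m\le e^{\zeta(r-t)/\sigma},\qquad0\le g_-(r)\le e^{-4mt^2r}g_+(r).$$
Divide the integrand of (2) by $Ag_+(t)/(\pi\sqrt{1-t^2})$.

For $r<t$, substitute $r=t-\sigma y/\zeta$. Here $W(r)/A=1-A(r)$. The normalized integrand tends to $e^{-y}$ and is bounded by $e^{-y}$.

For $r>t$, substitute $r=t+\sigma y$. By (10), uniformly in $r>t$,
$$\frac{W(r)}A\sqrt{\frac{1-t^2}{1-r^2}}=(1+o(1))\,\frac tr\Big(1-\frac ym\cdot\frac{r+t}{2t}\Big)^m.$$
The normalized integrand is therefore $e^{-(1-\zeta)y}+o(1)$ for fixed $y$, and it is bounded by $2e^{-2y/3}$.

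Dominated convergence on the two pieces gives
$$\tau\sim\frac{Ag_+(t)}{\pi\sqrt{1-t^2}}\Big(\frac\sigma\zeta+\frac\sigma{1-\zeta}\Big).$$
Insert $g_+(t)=[(1-t)(1+2t)/(1+t)]^m$ and use (10). The result is $\tau\sim\frac12A^3(1+2t)^{3/2}e^h$. This is (ii), since $h\to\infty$.

For (iii), note that $\mathbb E[nR_{12}^2]=1$ and $\mathbb E[n^2R_{12}^4]\le3$. The Paley–Zygmund inequality gives $\Pr[nR_{12}^2>1/2]\ge1/12$. Thus $A\le1/30$ implies $x^2\ge1/2$.

Suppose that $\tau/(nt^4A^3)\to0$ along a sequence with $A\le1/30$. A subsequence with fixed $n$ is excluded by (i) and by the continuity and positivity of $\tau$. A subsequence with $n\to\infty$ and bounded $x$ is excluded by Case 1. A subsequence with $x\to\infty$ is excluded by (ii), since (13) gives $\Lambda\ge h^2/2\ge cx^2nt^4$. This contradiction proves (iii). □

### A.4. Proof of Lemma 4.3

Let $\mathbf r$ be the symmetric $k\times k$ matrix with entries $r_{ij}$ and zero diagonal. By [12, Theorem 5.1.3], on the set where $I+\mathbf r$ is positive definite,
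$$f=\Big(\prod_{j=1}^{k-1}\frac{\Gamma(n/2)}{\pi^{j/2}\,\Gamma((n-j)/2)}\Big)\det(I+\mathbf r)^{(n-k-1)/2}.$$
The constant equals $\prod_{j=1}^{k-1}\prod_{i=0}^{j-1}c_{n-i}$. Its logarithm is $\binom k2\ln c_n+O(k^3/n)$.

If $M\le1/(2k)$, the eigenvalues of $\mathbf r$ lie in $[-\frac12,\frac12]$, and $\operatorname{tr}\mathbf r^4\le k^4M^4$. Hence
$$\ln\det(I+\mathbf r)=-\sum_{i<j}r_{ij}^2+2\sum_{i<j<l}r_{ij}r_{il}r_{jl}+O(k^4M^4).$$
On the other hand,
$$\ln f_0=\binom k2\ln c_n-\frac{n-3}2\sum_{i<j}r_{ij}^2+O(nk^2M^4).$$
The quadratic terms of $\ln f$ and $\ln f_0$ differ by $O(k^3M^2)$, and $2M^2\le n^{-1}+nM^4$. □

### A.5. Joint Edgeworth Expansion for Correlation Coefficients

We prove Lemma 4.5. An Edgeworth expansion gives the form of the answer, and we identify the relevant terms by computing moments.

Put $N=n+1$ and $Z_e=\sqrt NR_e$. For a fixed graph $H$, the vector $(R_e)_{e\in H}$ is a smooth function of the sample means of $X_i$, $X_i^2$ and $X_iX_j$. Here $X_i$ denotes the $i$-th coordinate of one observation.

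We use the theorem of Bhattacharya and Ghosh [2, Theorem 2(a) and Remark 1.1]. It states that the formal Edgeworth expansion of a smooth vector function of sample means is valid in total variation, to every order, under the following conditions:

- the averaged functions have moments of all orders;
- the observations have a density that is positive on an open set, on which these functions are smooth and, together with $1$, linearly independent;
- the limiting covariance matrix is nonsingular.

All three hold here, the limiting covariance of $Z=(Z_e)_{e\in H}$ being the identity. Writing $\varphi$ also for the multivariate standard normal density, we get for every $J$
$$\sup_B\Big|\Pr[Z\in B]-\int_B\Big(1+\sum_{j=1}^JN^{-j/2}P_j\Big)\varphi\Big|=o(N^{-J/2}), \tag{16}$$
where $B$ runs over Borel sets and the polynomials $P_j$ do not depend on $N$.

In the formal expansion, $P_1$ is odd, with cubic part $\frac16\sum\kappa_{efg}z_ez_fz_g$. Here $N^{-1/2}\kappa_{efg}$ is the leading term of the third cumulant. The polynomial $P_2$ has degree at most six, and its part of degree six is half the square of this cubic. In our case
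$$\kappa_{efg}=\mathbb E[Y_eY_fY_g],\qquad Y_{ij}=X_iX_j .$$
Indeed, each quadratic term in the Taylor expansion of $R_e$ contains the sample mean of some $X_i$ or $X_i^2-1$. These variables are uncorrelated with every $Y_f$, so the quadratic terms do not contribute to $\kappa_{efg}$.

Multiply the $Z_e$ by independent random signs. Let $D_H$ be the resulting joint law minus the product of its marginals. By (16), $D_H$ has a total variation expansion $\sum_jN^{-j/2}Q_j\varphi$ to every order. Each $Q_j$ is a polynomial that is even in every variable, and $Q_0=Q_1=0$.

Let $x_N=\sqrt Nt$. Then $A_H-A^{|H|}$ is the $D_H$-measure of $\{\min_e|z_e|>x_N\}$. Also
$$\int_{|z|>x_N}|z|^j\varphi\sim2x^j(1-\Phi(x)).$$
Since $x=O(\sqrt{\ln n})$, the normal tail is bounded below by a fixed power of $1/n$. The remainders are therefore negligible once $J$ is large. This proves $A\sim2(1-\Phi(x))$ and the assertion for general $H$.

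*Triangles.* The cubic part of $P_1$ is $z_1z_2z_3+\frac16\mu_3^2\sum_ez_e^3$. Take half its square, keep the terms that are even in each variable, and subtract the marginal contributions. This leaves $\frac12z_1^2z_2^2z_3^2$ as the part of $Q_2$ of degree six. Hence $\tau/A^3\sim x^6/(2n)$.

*Conditional moments.* The next computation uses exchangeability, in the spirit of Pitman [15]. Let $y=\sqrt Nu_2$, and fix an even $d$. The moment $\mathbb E[y_{i_1}\cdots y_{i_d}]$ depends only on the partition $\pi$ of $[d]$ that records which indices are equal. By Möbius inversion we may write it as $\sum_{\pi'\le\pi}c_N(\pi')$, where $\le$ denotes refinement. Then
$$\mathbb E[Z_{12}^d\mid u_1]=\sum_\pi c_N(\pi)\,N^{|\pi|-d/2}\prod_{B\in\pi}\hat\mu_{|B|},\qquad\hat\mu_j=N^{j/2-1}\sum_iu_{1i}^j . \tag{17}$$

The $\hat\mu_j$ are the standardized sample moments, so $\hat\mu_1=0$ and $\hat\mu_2=1$. Outside an event whose probability is smaller than any power of $1/N$, the raw sample moments up to order $d$ lie in a small fixed neighborhood of their means. On that exceptional event we use $|y_i|\le\sqrt N$ and $|\hat\mu_j|\le N^{j/2}$. Two facts follow.

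First, the mixed moments of $y$ converge to those of independent copies of $X$. Hence $c_N(\pi)\to\prod_{B\in\pi}\kappa_{|B|}$, where the $\kappa_j$ are the cumulants of $X$.

Second, $\sqrt N(\hat\mu_j-\mu_j)$ is bounded in every $L^r$. By the delta method, for $j=3,4$ these variables converge jointly to a centered Gaussian vector with the covariance of $(\psi_3,\psi_4)$.

In (17), partitions with a singleton contribute zero, and pairings contribute constants. Partitions with at most $d/2-2$ blocks contribute $O(N^{-5/2})$ in every $L^r$ after centering. The remaining partitions consist of pairs together with either one block of size four or two blocks of size three. With $\mathrm{He}_j$ the Hermite polynomials, their numbers are
$$\binom d4(d-5)!!=\frac1{24}\int z^d\,\mathrm{He}_4\,\varphi,\qquad10\binom d6(d-7)!!=\frac1{72}\int z^d\,\mathrm{He}_6\,\varphi .$$
Put $T_d(u_1)=\mathbb E[Z_{12}^d\mid u_1]-\mathbb EZ_{12}^d$. We conclude that $N^{3/2}T_d$ is bounded in every $L^r$ and that, in $L^2$,
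$$N^{3/2}T_d=\sqrt N\int z^d\Big[\frac{\mu_4-3}{24}(\hat\mu_4-\mu_4)\,\mathrm{He}_4+\frac{\mu_3^3}{36}(\hat\mu_3-\mu_3)\,\mathrm{He}_6\Big]\varphi+o(1). \tag{18}$$
Formula (17) also shows that $Z_{12}$ is bounded in every $L^r$.

*Forests.* Let $H$ be a forest and let the exponents $d_e$ be even. Expand $\prod_eZ_e^{d_e}$ in the centered factors $Z_e^{d_e}-\mathbb EZ_e^{d_e}$. Every subforest with at least two edges has two leaves lying on different edges. Integrating out these leaves produces two factors of the form $T_d$. By Hölder's inequality,
$$\int\prod_ez_e^{d_e}\,dD_H=O(N^{-3}).$$

The expansion of $D_H$ may be integrated against polynomials. Indeed, $|Z_e|\le\sqrt N$, the order $J$ is arbitrary, and the Gaussian tails beyond $\sqrt N$ are exponentially small. Thus, for $j\le5$, the polynomial $Q_j$ is orthogonal in $L^2(\varphi)$ to all monomials that are even in every variable. Since $Q_j$ is a combination of such monomials, $Q_j=0$. This gives the relative error $\tilde O(n^{-3})$ for forests.

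Finally let $H=\{12,13\}$. Then $\int z^dz'^{d'}dD_H=\mathbb E[T_dT_{d'}]$ for even $d,d'$, and (18) identifies
$$Q_6(z,z')=\mathbb E[\Psi(z)\Psi(z')],\qquad\Psi(z)=\frac{\mu_4-3}{24}\,\psi_4\,\mathrm{He}_4(z)+\frac{\mu_3^3}{36}\,\psi_3\,\mathrm{He}_6(z).$$
Integrating over $\{|z|>x_N,\ |z'|>x_N\}$ gives
$$\frac{A_2-A^2}{A^2}=\frac1{N^3}\,\mathbb E\Big[\Big(\frac{\mu_4-3}{24}\,\psi_4\,x^4(1+o(1))+\frac{\mu_3^3}{36}\,\psi_3\,x^6(1+o(1))\Big)^2\Big]+\tilde O(n^{-7/2}),$$
which is the second relation in (14). □

## REFERENCES

[1] Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17** 9–25.

[2] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6** 434–451.

[3] Birnbaum, A. and Nadler, B. High dimensional sparse covariance estimation: accurate thresholds for the maximal diagonal entry and for the largest correlation coefficient. Manuscript.

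[4] Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* **49** 503–532.

[5] Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* **107** 24–39.

[6] Gruber, C. and Kunz, H. (1971). General properties of polymer systems. *Comm. Math. Phys.* **22** 133–161.

[7] Hunter, Z., Milojević, A. and Sudakov, B. (2026). Distinguishability threshold for random geometric graphs. arXiv:2607.22480.

[8] Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* **14** 865–880.

[9] Jirak, M. and Peer, D. (2027). Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.

[10] Liu, W.-D., Lin, Z. and Shao, Q.-M. (2008). The asymptotic distribution and Berry–Esseen bound of a new test for independence in high dimension with an application to stochastic optimization. *Ann. Appl. Probab.* **18** 2337–2366.

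[11] Moran, P. A. P. (1980). Testing the largest of a set of correlation coefficients. *Austral. J. Statist.* **22** 289–297.

[12] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley, New York.

[13] Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications* (T. A. Bak, ed.). Benjamin, New York.

[14] Perkins, W. (2016). Birthday inequalities, repulsion, and hard spheres. *Proc. Amer. Math. Soc.* **144** 2635–2649.

[15] Pitman, E. J. G. (1937). Significance tests which may be applied to samples from any populations. II. The correlation coefficient test. *Suppl. J. Roy. Statist. Soc.* **4** 225–232.

[16] Pulvirenti, E. and Tsagkarogiannis, D. (2012). Cluster expansion in the canonical ensemble. *Comm. Math. Phys.* **316** 289–306.

[17] Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* **118** 1151–1261.

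[18] Shao, Q.-M. and Zhou, W.-X. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. *Ann. Probab.* **42** 623–648.

[19] Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** 626–633.
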